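# The Throughput Cost of Market Clearing in Receding-Horizon Airspace Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari et al. (2024) propose to allocate airspace through a sequence of artificial-currency auctions. Each auction aims at a competitive equilibrium, so that only full sectors carry a price. We determine how much throughput this requirement costs in the worst case. In our model, vehicles arrive by Poisson processes, fly fixed routes that meet at most $L$ capacity constraints, prefer earlier departures, book within a fixed horizon, and wait until served. Call a mechanism $\varepsilon$-clearing if vehicles choose optimally in each auction and only sectors that are at least $(1-\varepsilon)$ full are priced.

When capacities are large, plain metering is stable at every load below 1. In the same regime, we prove that the load up to which every network has a stable $\varepsilon$-clearing mechanism is only $\Theta(\varepsilon+1/L)$. For $\varepsilon<1/8$, this load tends to exactly $\varepsilon$ as $L$ grows. For exact clearing, with each departure slot sold in a single auction, it lies between $2/(L+3)$ and $2/L$. The impossibility results use flights that outlast the booking horizon. They hold for every budget rule and every equilibrium selection, even with divisible vehicles.

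## 1 Introduction

Advanced air mobility (AAM) requires a service provider (SP) to share limited airspace among vehicles whose requests arrive throughout the day. Maheshwari et al. (2024) propose a market for this task. The SP holds periodic auctions, gives the vehicles "air credits", and prices the edges of a time-extended graph. Bookings are final, and a vehicle that gets nothing joins the next auction. Each auction has three goals: vehicles choose optimally, capacities are respected, and an edge has a positive price only if it is full.

Their theory concerns a single auction. They evaluate the sequence of auctions by simulation, and they leave the design of better budget rules open. This raises the following question:

> If budgets and equilibria are chosen as well as possible, how much traffic can a sequence of market-clearing auctions carry?

We measure traffic by the *load*, the largest ratio of mean demand to capacity over all resources. We let capacities be large, so that indivisibility is not an obstacle. An SP that simply meters departures can then carry any load below 1.

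A clearing market cannot meter. A departure slot whose trajectory has room costs nothing, so waiting vehicles take it until some edge is full. A backlog therefore leaves as a burst. The burst fills sectors that later flights need, which creates the next backlog. We construct networks in which no choice of budgets or prices can stop this cycle.

We then ask whether the problem disappears when the SP may price an edge that is only $(1-\varepsilon)$ full. Let $\rho^*(L,\varepsilon)$ be the load up to which every network with at most $L$ constraints per route admits a stable mechanism of this kind. Under the assumptions listed in the abstract, we prove the following.

1. For $0\le\varepsilon<1/8$,
$$\varepsilon+\frac{1-\varepsilon}{L+1}\;\le\;\rho^*(L,\varepsilon)\;\le\;\varepsilon+\frac{16\,\varepsilon^{3/4}}{L^{1/4}}+\frac{32}{L}.$$
For long routes, the guaranteed throughput is thus the share of capacity that the SP may leave unsold.
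2. If each departure slot is sold in a single auction and $L\ge2$, then $2/(L+3)\le\rho^*(L,0)\le2/L$.
3. Some restriction on $\varepsilon$ in the first result is necessary. If each auction sells one slot and $\varepsilon\ge3/4$, then $\rho^*(L,\varepsilon)=1$.

The main difficulty is the upper bound in the first result. Demand is time-homogeneous, so the network must generate its own bursts. It must keep doing so while the SP uses its slack to damp them.

### 1.1 Related Works

The market of Maheshwari et al. (2024) builds on Budish (2011) and Jalota et al. (2023), who study a single market. Kim et al. (2026) study sequential credit auctions that clear one resource per time block, so trajectories do not couple their auctions. Pooladsanj et al. (2025) design throughput-maximizing AAM schedules without a clearing requirement. We know of no earlier bound on the throughput of receding-horizon clearing mechanisms.

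Instability below full load is classical in queueing networks (Lu and Kumar, 1991), and it can occur at arbitrarily low load (Bramson, 1994; Bhattacharjee et al., 2005). Lotker et al. (2004) show that greedy packet protocols are stable at rate $1/(d+1)$ on paths of length $d$. Chaporkar et al. (2008) give related guarantees for maximal wireless schedules. Our stability bound is in the spirit of these last two results. The negative results in this literature concern particular policies, and well-chosen non-idling policies attain full throughput (Tassiulas and Ephremides, 1992; Andrews et al., 2001). In our networks, all clearing policies fail.

Flights that cannot wait en route resemble packets in direct routing (Busch et al., 2006) and tasks in a hardware pipeline. The theory of reservation tables, due to Davidson and Shar, shows that greedy initiation can trap a pipeline in a slow cycle (see Kogge, 1981). Our corridor example is an instance of that phenomenon. The new contributions are the sharp constant and the construction that survives approximate clearing. Our remedy is related to trunk reservation in loss networks (Gibbens et al., 1990).

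### 1.2 Organization

Sections 2 and 3 define the model and the mechanisms. Section 4 gives the impossibility results, and Section 5 gives the matching mechanism. Section 6 treats a delivery corridor. Sections 7 and 8 discuss limitations and conclude. The proofs are in Appendix A.

## 2 Model of Airspace and Demand

Time is divided into slots $t=0,1,2,\dots$.

**Definition 2.1 (Network).** A network has finitely many *resources* $e$, with positive integer capacities $c_e$, and finitely many *routes* $i$, with rates $\lambda_i>0$. Route $i$ has a nonempty set $V_i$ of at most $L$ *visits* $(e,\ell)$, where the integer $\ell\ge0$ is the *lead*. A flight on route $i$ that departs in slot $t$ uses one unit of the *cell* $(e,t+\ell)$ for every $(e,\ell)\in V_i$.

Cells are the capacity-constrained edges of the time-extended graph of Maheshwari et al. (2024, Definition 2.1). Conversely, a network fits their model whenever the leads on each route differ by at least 2. Each resource becomes a sector with limited arrivals, and flights spend the time between visits in one adjacent sector of ample capacity. All our constructions can be realized in their model.

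If route $i$ visits $e$ exactly $n_{ie}$ times, the *load* is
$$\rho=\max_e\frac1{c_e}\sum_i n_{ie}\lambda_i .$$
We write $F$ for the largest lead.

At *scale* $N\in\mathbb N$, each cell of $e$ has capacity $Nc_e$. The number of route-$i$ vehicles *released* at $t$, meaning that they wish to depart at $t$, is $A_i(t)$. These variables are independent and Poisson with mean $N\lambda_i$. The system starts empty.

Let $x_i(t)$ be the number of departures on route $i$ in slot $t$, with $x_i(t)=0$ for $t<0$. The *backlog* is
$$Q_i(t)=\sum_{u=0}^t\big(A_i(u)-x_i(u)\big)\ge0,\qquad Q(t)=\sum_iQ_i(t).$$
Route $i$ is *held* at $t$ if $Q_i(t)>0$. A policy is *stable* if $\sup_t\mathbb E\,Q(t)<\infty$.

As a benchmark, *metering* dispatches up to $\lfloor N\lambda_i/\rho\rfloor$ vehicles on route $i$ in each slot. This respects all capacities. For $\rho<1$ and large $N$, each route is a single queue with negative drift, so metering is stable.

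## 3 Receding-Horizon Market Mechanisms

Fix an auction interval $W\ge1$ and a booking horizon $H\ge W$. Auctions take place at the multiples of $W$. The auction at time $a$ includes all unbooked vehicles released before $a+W$. A vehicle released at $r$ chooses among the slots $\max(r,a),\dots,a+H-1$ and the option $\varnothing$ of waiting for the next auction.

A vehicle pays for its cells out of its budget and may spend the rest on an outside option, which represents savings. Its utility is the value of its choice plus a linear value for the outside option. Earlier slots have strictly higher value, and $\varnothing$ has the lowest value. For the positive results only, the SP knows a positive lower bound on these value gaps and an upper bound on the unit value of savings.

**Definition 3.1.** An allocation and nonnegative prices form an *$\varepsilon$-equilibrium* of an auction if:

1. each vehicle's bundle is optimal within its budget;
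2. no cell exceeds its capacity;
3. each cell with a positive price is filled to at least $1-\varepsilon$ of its capacity.

Conditions 2 and 3 count bookings from earlier auctions. An *$\varepsilon$-clearing mechanism* selects credit grants, an outside-option price and an $\varepsilon$-equilibrium in every auction. It may use the network, the history and randomization.

For $\varepsilon=0$, this is the competitive equilibrium of Maheshwari et al. (2024, Definition 4.1). Our impossibility results also allow fractional equilibria, with the unbooked part of a vehicle carried forward. The mechanisms that we design are integral.

**Definition 3.2.** For fixed $W$ and $H$, let $\rho^*(L,\varepsilon)$ be the supremum of all $\bar\rho\le1$ with the following property. Every network with at most $L$ visits per route and load below $\bar\rho$ has a stable $\varepsilon$-clearing mechanism at all sufficiently large scales.

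Throughout, $0\le\varepsilon<1$ and $\theta=1-\varepsilon$.

## 4 Limits on Throughput: Constructions and Analysis

The impossibility results use only one consequence of equilibrium.

**Lemma 4.1.** Every $\varepsilon$-clearing mechanism has the following property.

> **(C)** If route $i$ is held at $t$, then for some $(e,\ell)\in V_i$, the flights that depart before $t+H$ use at least $\theta Nc_e$ units of the cell $(e,t+\ell)$.

We say that a network *jams* at $(N,\varepsilon)$ if there is an arrival event of positive probability on which every departure schedule that respects the capacities and (C) has $\liminf_t Q(t)/t>0$.

**Lemma 4.2.** If a network jams at $(N,\varepsilon)$, then under every $\varepsilon$-clearing mechanism $\mathbb E\,Q(t)=\Omega(t)$, and $Q(t)\to\infty$ almost surely.

### 4.1 Exact Clearing

**Proposition 4.3.** Let $K\ge H$ and $P\ge2$ be integers. Suppose that all $c_e=1$, that all $\lambda_i=\lambda>1/P$, and that:

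- (a) on each resource, the leads of all visits by all routes are congruent modulo $K$ and pairwise distinct modulo $KP$;
- (b) for each route $i$ and each $d\in\{1,\dots,P-1\}$, there are a visit $(e,\ell)\in V_i$ and a visit $(e,\ell')$ of some route with $\ell'>\ell$ and $\ell'-\ell\equiv Kd\pmod{KP}$.

Then the network jams at $(N,0)$ for every $N$.

In the jam, every route departs at full capacity for $K$ slots. By (b), these bursts block all routes for the other $K(P-1)$ slots of each period. By (a), nothing prevents the next burst, so (C) forces it. A combinatorial design in which no slot is blocked twice gives the following bound.

**Theorem 4.4.** For all $1\le W\le H$ and $L\ge2$, we have $\rho^*(L,0)\le2/L$. More precisely, for every $\bar\rho>2/L$, some network with $L$ visits per route and load below $\bar\rho$ jams at $(N,0)$ for every $N$.

### 4.2 Approximate Clearing

The preceding argument fails for every $\varepsilon>0$. The SP can trim a burst and send a few flights through the resulting gap. Those flights let it trim the next burst further.

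Our second construction prevents this erosion. The routes take turns, and pairs of bursts merge on resources of twice the capacity. A merged pair shuts out almost all other traffic. A single burst, together with the traffic that leaks through, leaves such a resource too empty to be priced. The bursts are therefore restored to the same strength in every period.

**Theorem 4.5.** Let $1\le W\le H$ and $0\le\varepsilon<1/8$. Let $s\ge2$ be an integer with $s^3\le L$. For every
$$\bar\rho>\frac{s+2}{s-1}\Big(\varepsilon+\frac{s^3}{L}\Big),$$
some network with at most $L$ visits per route and load below $\bar\rho$ jams at $(N,\varepsilon)$ for all large $N$. Consequently, for all $L\ge1$,
$$\rho^*(L,\varepsilon)\le\varepsilon+16\,\varepsilon^{3/4}L^{-1/4}+32/L .$$

## 5 Algorithmic Design of a Mechanism with Reserved Capacity

The matching mechanism reserves an $\varepsilon$ share of capacity for on-time departures and allocates the rest sequentially. Define quotas and residual capacities by
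$$g_i=\lfloor\varepsilon N\lambda_i/\rho\rfloor,\qquad C_e=Nc_e-\sum_in_{ie}g_i\ \ge\ \theta Nc_e .$$

**Algorithm 1 (one auction).**

1. For each route $i$ and each slot $t$ before the next auction, book $\min(A_i(t),g_i)$ of the vehicles released at $t$ into slot $t$. Call all other vehicles *ordinary*.
2. Call a cell of $e$ *exhausted* once it holds $C_e$ ordinary flights. Process the ordinary vehicles one at a time. Give each the earliest slot on its menu that uses no exhausted cell, or $\varnothing$ if there is none.
3. If $H=W$, use the following order in Step 2. Go through the slots in increasing order, and through the routes by index within each slot. Each time, book as many released vehicles as fit. Vehicles that remain unbooked come last.

**Theorem 5.1.** For all $1\le W\le H$, Algorithm 1 with suitable budgets and prices is an integral $\varepsilon$-clearing mechanism. It is stable for all large $N$ if
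$$\rho<\varepsilon+\frac{1-\varepsilon}{L+1},\qquad\text{or if}\qquad H=W\ \text{ and }\ \rho<\varepsilon+\frac{2(1-\varepsilon)}{L+3}.$$

The prices come from the standard representation of a serial dictatorship by geometrically decreasing budgets. The factor 2 arises because, when $H=W$, only one of any two visits to a resource can block the other. Algorithm 1 does not use individual valuations.

Combining Theorems 4.4, 4.5 and 5.1 with $\rho^*\le1$ gives our main conclusion.

**Corollary 5.2.** For all $1\le W\le H$, we have $\rho^*(L,\varepsilon)=\Theta(\varepsilon+1/L)$ with absolute constants. If $\varepsilon<1/8$, then $\rho^*(L,\varepsilon)\to\varepsilon$ as $L\to\infty$. If $H=W$, then $L\rho^*(L,0)\to2$.

The limit is not $\varepsilon$ over the whole range. With enough slack, normal traffic already fills cells to the level at which they may be priced.

**Proposition 5.3.** If $W=H=1$ and $\varepsilon\ge3/4$, then $\rho^*(L,\varepsilon)=1$ for every $L$.

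## 6 Drone Delivery along One Corridor: A Case Study

Consider one warehouse and one route. A drone flies out through sectors $1,\dots,m$, where $m\ge2$, delivers in an uncongested zone, and returns the same way. Each sector crossing takes $\tau$ slots, as does the delivery. Each sector admits $N$ entries per slot. The load is $2\lambda$, so metering carries almost $N/2$ deliveries per slot.

Sector $j$ is entered at leads $(j-1)\tau$ and $(2m+1-j)\tau$, which differ by $2\tau(m+1-j)$. If $2\tau\ge H$, then Proposition 4.3 applies with $K=2\tau$ and $P=m+1$.

**Corollary 6.1.** If $2\tau\ge H$ and the load exceeds $2/(m+1)$, then the corridor's backlog diverges almost surely under every $0$-clearing mechanism, at every scale.

For example, a nine-sector corridor is unstable at 21% load. Once jammed, it carries $N/10$ deliveries per slot.

**Remark 6.2 (Ground stops).** In this setting, suppose that departures are suspended for $KP$ slots, roughly one round trip, and resume at time 0. The corridor is then empty. Since the lead differences are exactly $K,2K,\dots,mK$, the proof of Proposition 4.3 needs no warm-up. It only requires, for each $t\ge0$, at least $N(K+t/P)$ releases between the start of the stop and slot $t$. The mean number of these releases is larger by a factor of at least $\lambda P>1$. By Chernoff and union bounds, the jam is permanent with probability $1-e^{-\Omega(N)}$.

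**Remark 6.3 (Dropped vehicles).** The simulations of Maheshwari et al. drop a vehicle after three unsuccessful auctions. Such a rule can turn the backlog into lost traffic. Take $W=H=K$ and exactly $\lambda N$ releases per slot, with $1/3\le\lambda\le1/2$. Let the ground stop end at an auction. By the $j$-th slot of a burst, $\lambda N(2K+j)\ge jN$ undropped vehicles have been available, so the same induction applies. In the long run, exact clearing serves a fraction $1/(\lambda(m+1))$ of the requests. Metering could serve every request made after the stop.

## 7 Limitations

1. The results are worst-case over networks. The hard networks are chosen after $H$, and their flights last at least $H$ slots. The networks that attain the sharp constants are large and artificial.
2. Menus consist of delays along a fixed route and cover the rest of the auction window. We do not treat rerouting or shorter menus.
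3. From an empty start, the time until a jam begins can be very long. We exhibit a likely trigger only for the corridor.
4. The bounds concern the equilibrium that Maheshwari et al. aim for. Their rounding algorithm need not output an $\varepsilon$-equilibrium, and our bounds apply to it only when it satisfies (C). Their reported clearing error counts priced edges that are not full, whereas $\varepsilon$ bounds the unused share of each such edge.
5. Algorithm 1 uses the arrival rates and very unequal budgets. We make no fairness claim for it.
6. We do not determine $\lim_{L\to\infty}\rho^*(L,\varepsilon)$ for $\varepsilon\ge1/8$, except in the case covered by Proposition 5.3.

## 8 Conclusions

In the worst case, no budget rule makes receding-horizon competitive equilibria stable above load $2/L$. For $\varepsilon<1/8$, letting the SP leave an $\varepsilon$ share of priced capacity unsold raises the guarantee for long routes to $\varepsilon$, and no further. A mechanism with a better guarantee must sometimes delay a vehicle whose entire trajectory has substantial room.

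## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 4.1

Take a vehicle on route $i$, or a positive fraction of one, that is released by $t$ and has not departed by $t$. Either an auction $a\le t$ booked it into a slot after $t$, or it received $\varnothing$ in the auction with $a\le t<a+W$. In both cases, slot $t$ was on its menu in auction $a$ and was strictly better than what it received.

If slot $t$ had been free, switching to it would have raised utility at no extra cost. So some cell $(e,t+\ell)$ with $(e,\ell)\in V_i$ had a positive price. That cell held at least $\theta Nc_e$ flights after auction $a$, and all of them depart before $a+H\le t+H$. ∎

### A.2 Proof of Lemma 4.2

The bound on $\mathbb E\,Q(t)$ follows from Lemma 4.1 and Fatou's lemma.

Let $a$ be an auction time with $Q(a-1)\le B$, and suppose that no vehicles are released for a long time from $a$ on. If $Q(t)>0$ at some $t\ge a+F$, then by (C) at least $\theta N$ vehicles depart in $[t-F,t+H)$. Hence the backlog vanishes within a number of slots that is bounded in terms of $B$. After $F$ further slots, the airspace is empty too. The jamming event, shifted in time, may then occur.

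Therefore, given the history before auction $a$, the event $\{Q(t)\to\infty\}$ has probability at least some $p_B>0$ whenever $Q(a-1)\le B$. By Lévy's zero–one law, almost surely either $Q(t)\to\infty$, or for every integer $B$ only finitely many auctions have $Q(a-1)\le B$. Departures per slot are bounded, so the second alternative also gives $Q(t)\to\infty$. ∎

### A.3 Proof of Proposition 4.3

We use the following fact here and in Section A.5. If all rates equal $\lambda$, then for every $\lambda'<\lambda$, $B$ and $T$, the event
$$\sum_{u=T}^tA_i(u)\ge B+\lambda'N(t-T)\qquad\text{for all }i\text{ and all }t\ge T\tag{1}$$
has positive probability. Indeed, by the strong law, the partial sums of $A_i(u)-\lambda'N$ over $u>T$ are almost surely bounded below. The variables $A_i(T)$ are independent of these sums and unbounded.

Call $t$ *open* if $\lfloor t/K\rfloor\equiv0\pmod P$, and *closed* otherwise. Let $T\ge F$ be a multiple of $KP$. Consider the following event, which has positive probability:

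- for $t<T$, we have $A_i(t)=N$ in open slots and $A_i(t)=0$ in closed slots;
- (1) holds with $B=KN$ and a fixed $\lambda'\in(1/P,\lambda)$.

On this event, each route's releases up to any slot are at least $N$ times the number of open slots so far. We show by induction on $t$ that $x_i(t)=N$ in open slots and $x_i(t)=0$ in closed slots.

*Closed slots.* If $t<T$, there is no vehicle to dispatch. If $t\ge T$, apply (b) with $d=\lfloor t/K\rfloor\bmod P$. The slot $t-(\ell'-\ell)$ is open and lies in $[0,t)$. Its $N$ flights fill the cell $(e,t+\ell)$, so $x_i(t)=0$.

*Open slots.* Capacity gives $x_i(t)\le N$. Suppose that $x_i(t)<N$. Then $i$ is held, so by (C) some cell $(e,t+\ell)$ with $(e,\ell)\in V_i$ is filled by flights that depart before $t+H$. Any other visit $(e,\ell')$ contributes flights from slot $t+\ell-\ell'$.

- If $\ell'<\ell$, this slot is at least $t+K\ge t+H$ by (a), so its flights are not counted.
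- If $\ell'>\ell$, this slot is earlier than $t$ and closed by (a), so it has no flights.

Hence $x_i(t)=N$, a contradiction.

Each route thus departs at long-run rate $N/P<\lambda'N$, and the backlog grows linearly. ∎

### A.4 Proof of Theorem 4.4

Fix $h\ge1$. Put $s=2h+1$, $P=Lh+1\ge s$ and $K=\max(H,2)$.

*An array.* We need an $s\times L$ array in which every column is a permutation of $\{0,\dots,2h\}$ and every row sums to $Lh$. Index the rows by $k=0,\dots,2h$, and use pairs of columns $(k,\,2h-k)$. If $L$ is odd, also use one triple $(k,\,k',\,3h-k-k')$, where $k'=(k+h)\bmod s$. Its last entry is $2h-2k$ for $k\le h$ and $4h+1-2k$ for $k>h$, so that column is also a permutation.

*Routes.* Create $P$ routes for each pair consisting of a row and an ordering of $\mathbb Z_P\setminus\{0\}$. For each route, cut its ordering into $L$ consecutive *blocks*, possibly empty, whose sizes are the entries of its row. For each $m\in\{0,\dots,2h\}$, there are $L\cdot P!$ blocks of size $m$ in total. By symmetry, each $m$-subset of $\mathbb Z_P\setminus\{0\}$ occurs equally often among them.

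*Resources.* Create $L$ unit-capacity resources for each ordering $(a_0,\dots,a_{P-1})$ of $\mathbb Z_P$. For such a resource $e$, choose leads
$$\ell_{e,0}>\dots>\ell_{e,2h}\ge0,\qquad\ell_{e,m}\equiv Ka_m\pmod{KP},$$
so that all leads in the network are distinct. Label the pair $(e,m)$ by the set $\{a_q-a_m:q<m\}$. For each $m$, there are $L\cdot P!$ such pairs. Again, each $m$-subset of $\mathbb Z_P\setminus\{0\}$ occurs equally often as a label.

*Visits.* By these counts, there is a bijection that sends each block to a pair $(e,m)$ labeled by the same set. Give the block's route the visit $(e,\ell_{e,m})$. Each route then has $L$ visits, and each resource has $s$.

Condition (a) holds because the $a_m$ are distinct. For (b), each $d\ne0$ lies in a block of route $i$. For the matched pair $(e,m)$, we have $d=a_q-a_m$ for some $q<m$, and we take $\ell'=\ell_{e,q}$.

By Proposition 4.3, the network jams whenever its load $s\lambda$ exceeds $(2h+1)/(Lh+1)$. This threshold tends to $2/L$ as $h\to\infty$. ∎

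### A.5 Proof of Theorem 4.5

Put $K=\max(H,2)$ and $P=\lfloor L/s^2\rfloor$, so that $P\ge s$ and $P\ge L/(2s^2)$. Write each slot as
$$t(k,\varphi,r)=K(kP+\varphi-1)+r,$$
with *period* $k$, *phase* $\varphi\in\{1,\dots,P\}$ and $0\le r<K$.

*The network.* There are routes $1,\dots,s$, each of rate $\lambda$, and two kinds of resource.

- Each route has a private *pad* of capacity 1, which it visits once.
- For each phase $\varphi$ and each pair $\{a,b\}$ of distinct routes, there is a *guard* of capacity 2. Every route $i\ne\varphi$ makes an *early* visit to it at lead 0. Routes $a$ and $b$ make *late* visits at leads $K(P+\varphi-a)$ and $K(P+\varphi-b)$, both of which are at least $K$.

Adding a constant to all leads of one resource only relabels its cells. We can use this to separate each route's visits in time, and we ignore these constants below.

The time-$t$ cell of the guard $(\varphi,\{a,b\})$ imposes
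$$\sum_{i\ne\varphi}x_i(t)+x_a\big(t-K(P+\varphi-a)\big)+x_b\big(t-K(P+\varphi-b)\big)\le2N.\tag{2}$$

Each route has $1+(P-1)\binom s2+P(s-1)\le Ps^2\le L$ visits. The load is at most $(s+2)\lambda/2$. Since $s/(2P)\le s^3/L$, we can choose $\lambda>\lambda'$ so that the load is below $\bar\rho$ and
$$(s-1)\lambda'>2\varepsilon+s/P.\tag{3}$$

Increasing $\varepsilon$ only weakens (C). For large $N$, we may therefore replace $\varepsilon$ by $\lceil\varepsilon N\rceil/N$ while keeping (3) and $\varepsilon<1/8$. Then $\theta N$ is an integer.

Call the slots of phase $i$ the *turns* of route $i$. Let $y(t)$ be the total number of departures at $t$ on routes whose turn it is not.

**Claim.** Let $t=t(k,j,r)$ be a turn of route $j$. Suppose that $j$ is held at $t$ and that $y(u)\le2\varepsilon N$ for all $u\le t$. Then either $x_j(t)\ge\theta N$, or
$$x_j(t)+x_b(t(k,b,r))\ge2\theta N\quad\text{for some }b<j.$$

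*Proof of the claim.* Consider the visit given by (C).

If it is the pad, the first alternative holds.

Suppose that it is an early visit to a guard $(\varphi,\{a,b\})$, so $\varphi\ne j$. The sum in (2) is at most $x_j(t)+y(t)\le N+2\varepsilon N$. The late term of route $a$ comes from an earlier slot of phase $a+j-\varphi\not\equiv a\pmod P$. It is therefore at most $2\varepsilon N$, and the same holds for $b$. The cell holds at most $(1+6\varepsilon)N$ flights. This is less than $2\theta N$ because $\varepsilon<1/8$, so this case cannot occur.

Finally, suppose that it is a late visit to a guard $(\varphi,\{j,b\})$. The cell has time $t(k+1,\varphi,r)\ge t+K$, so (C) does not count its early visitors. The other late visitor departs at $t(k,b,r)$ and is counted only if $b<j$. We obtain the second alternative if $b<j$, and the first if $b>j$. This proves the claim.

*The event.* In period 0, let each route receive exactly $\theta N$ releases in each of its turns and none in other slots. Let (1) hold with $T=KP$ and $B=\lambda'NKP$. This event has positive probability. On it, we prove two statements for all $k\ge0$:

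- $(\mathrm I_k)$: $y(t)\le2\varepsilon N$ throughout period $k$.
- $(\mathrm{II}_k)$: for every $r$, there are $a\ne b$ with $x_a(t(k,a,r))+x_b(t(k,b,r))\ge2\theta N$.

*Period 0.* We show by induction on $t$ that every vehicle departs on release. If this holds before $t$, then $y(u)=0$ for all $u\le t$. If $t$ is a turn of $j$ and $j$ were held, either alternative of the claim would give $x_j(t)\ge\theta N$. That would leave no vehicle waiting, a contradiction. This proves $(\mathrm I_0)$ and $(\mathrm{II}_0)$.

*$(\mathrm{II}_{k-1})$ implies $(\mathrm I_k)$.* Let $t=t(k,\varphi,r)$, and take the pair $\{a,b\}$ that $(\mathrm{II}_{k-1})$ gives for $r$. In (2), the two late terms total at least $2\theta N$, and the remaining sum is $y(t)$. Hence $y(t)\le2\varepsilon N$.

*$(\mathrm I_0),\dots,(\mathrm I_k)$ imply $(\mathrm{II}_k)$ for $k\ge1$.* The pads allow at most $N$ departures per turn. So the total number of departures in periods $1,\dots,k$ is at most
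$$kKN(s+2\varepsilon P).\tag{4}$$
By (1), each route receives at least $kKNP\lambda'$ releases between $T$ and the first slot of period $k$, inclusive. A route that is not held in some slot of period $k$ has dispatched all of them. By (3) and (4), fewer than $s-1$ routes can do so.

Hence at least two routes are held throughout period $k$. For each $r$, apply the claim to both. Either one of them satisfies the second alternative, or both dispatch at least $\theta N$. In each case, $(\mathrm{II}_k)$ follows.

Thus (4) holds for all $k$. By (1) and (3), the backlog grows linearly, and the network jams.

*The explicit bound.* The bound is trivial for $L<8$, so let $L\ge8$. Put $\zeta=\varepsilon^{3/4}L^{-1/4}$.

- If $\varepsilon L<16$, take $s=2$. The threshold is $4\varepsilon+32/L\le\varepsilon+6\zeta+32/L$.
- Otherwise, take $s=\lfloor(\varepsilon L)^{1/4}\rfloor\ge(\varepsilon L)^{1/4}/2$. The threshold is at most $\varepsilon+6\varepsilon/s+4s^3/L\le\varepsilon+16\zeta$. ∎

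### A.6 Proof of Theorem 5.1

A *busy interval* is a set of slots $J=(t_0,t_1]$ with $Q(t_0)=0$ and $Q(t)>0$ for all $t\in J$. We set $Q(-1)=0$.

**Lemma A.1.** Let $\xi(t)\ge0$ be a fixed function of $(A_i(t))_i$, with mean below 1 and a finite moment generating function. Suppose that, for a constant $\kappa$, every busy interval satisfies $|J|\le\kappa+\sum_{t\in J}\xi(t)$. Then the policy is stable.

*Proof.* By Chernoff's bound, the probability that $(t-n,t]$ is a busy interval decays exponentially in $n$, uniformly in $t$. On that event, $Q(t)$ is at most the number of releases in $(t-n,t]$, which has second moment $O(n^2)$. Apply Cauchy–Schwarz and sum over $n$. ∎

*Step 1: Budgets and prices.* Algorithm 1 respects the capacities by the definition of $C_e$. Number the ordinary vehicles of an auction $1,2,\dots$ in processing order. For a parameter $\delta>0$, set the prices as follows:

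- a cell exhausted in an earlier auction costs $\delta$;
- a cell exhausted by vehicle $k$ costs $\delta(L+1)^{-k}$;
- all other cells are free.

Every priced cell holds at least $C_e\ge\theta Nc_e$ flights.

Give the quota vehicles budget $\delta L$, and give ordinary vehicle $k$ budget $\delta L(L+1)^{-k}$. Choose $\delta$ so that all budgets exceed the credits carried over. Each vehicle can afford its assignment, and quota vehicles receive their best option. Every slot that vehicle $k$ prefers to its assignment contains a cell exhausted before its turn. That cell costs at least $\delta(L+1)^{1-k}$, which exceeds its budget.

Finally, price the outside option so high that a whole budget buys less utility than the smallest value gap. Then each assignment, with the remaining credits saved, is an optimal integral bundle.

*Step 2: Notation.* Put $\beta=1/2$ if $H=W$, and $\beta=1$ otherwise. By the load assumption, there is $\sigma>0$ with
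$$\varepsilon+\theta\sigma\ge\rho,\qquad\eta:=1-\sigma(\beta L+2-\beta)>0.$$
Let $\gamma_i=\theta\sigma N\lambda_i/\rho$. Then
$$\sum_in_{ie}\gamma_i\le\sigma C_e,\qquad g_i+\gamma_i\ge N\lambda_i-1.\tag{5}$$
The overflow $\omega_i(t)=(A_i(t)-g_i-\gamma_i)_+$ therefore has mean $O(\sqrt N)$. Let $\hat x_i(t)$ count ordinary departures, and put $z_i(t)=(\hat x_i(t)-\gamma_i)_+$.

Fix a busy interval $J$. Let $b_i$ be the number of slots of $J$ in which $i$ is held, so that $|J|\le\sum_ib_i$. Put $f_i=\gamma_ib_i$ and $\omega(J)=\sum_i\sum_{t\in J}\omega_i(t)$. When a visit $v$ appears as a subscript of $\gamma$, $b$, $f$ or $z$, it stands for its route. We write $e(v)$ and $\ell(v)$ for its resource and lead. Constants $\kappa$ do not depend on $N$ or $J$.

*Step 3: Bursts come from earlier holding.* For every $t$,
$$Q_i(t)+z_i(t)\le Q_i(t-1)+\omega_i(t)+\gamma_i\mathbf 1[i\text{ is held at }t].$$
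To see this, start from $Q_i(t)+\hat x_i(t)\le Q_i(t-1)+\gamma_i+\omega_i(t)$. If $i$ is held, use $z_i\le\hat x_i$. Otherwise $Q_i(t)=0$, and we subtract $\gamma_i$ and take positive parts. Summing over $J$ gives
$$\sum_{t\in J}z_i(t)\le f_i+\omega(J).\tag{6}$$

*Step 4: Holding comes from bursts.* If $H>W$, let $D(v)$ be the set of all other visits to $e(v)$. If $H=W$, let $D(v)$ contain only the visits to $e(v)$ that *precede* $v$: those with a larger lead, or with an equal lead and a smaller route index. Algorithm 1 then fills each cell in this order.

If $i$ is held at $t$, an ordinary vehicle was refused slot $t$. So for some $v\in V_i$, the cell $(e(v),t+\ell(v))$ is exhausted by $v$ and the visits in $D(v)$. By (5),
$$z_i(t)+\sum_{v'\in D(v)}z_{v'}\big(t+\ell(v)-\ell(v')\big)\ge(1-\sigma)C_{e(v)}.$$
With $\hat C_i=\min_{v\in V_i}C_{e(v)}$, it follows that for every $t$,
$$(1-\sigma)\mathbf 1[i\text{ is held at }t]\le\frac{z_i(t)}{\hat C_i}+\sum_{v\in V_i}\sum_{v'\in D(v)}\frac{z_{v'}(t+\ell(v)-\ell(v'))}{C_{e(v)}}.$$

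Sum this over $J$. Each shifted sum includes at most $F$ slots outside $J$, and $z_{v'}\le C_{e(v)}$ in each of them. By (6) and $C_e\ge\theta N$,
$$(1-\sigma)b_i\le\frac{f_i}{\hat C_i}+\sum_{v\in V_i}\sum_{v'\in D(v)}\frac{f_{v'}}{C_{e(v)}}+R,\qquad R=\kappa\Big(1+\frac{\omega(J)}N\Big).\tag{7}$$

*Step 5: Contraction.* Define
$$\|b\|^2=\sum_i\gamma_ib_i^2,\quad X=\sum_i\frac{f_i^2}{\hat C_i},\quad Y=\sum_v\frac{f_v^2}{C_{e(v)}},\quad Z=\sum_e\frac1{C_e}\Big(\sum_{v:\,e(v)=e}f_v\Big)^2.$$
We have $X\le Y$, and (5) gives $X\le\sigma\|b\|^2$. Cauchy–Schwarz and (5) give $Z\le\sigma\sum_v\gamma_vb_v^2\le\sigma L\|b\|^2$.

Multiply (7) by $f_i$ and sum over $i$. Each unordered pair of distinct visits to a resource appears $2\beta$ times, so
$$(1-\sigma)\|b\|^2\le X+\beta(Z-Y)+R\sum_if_i\le\sigma(\beta L+1-\beta)\|b\|^2+R\sum_if_i .$$
Thus $\eta\|b\|^2\le R\sum_if_i$. Since $(\sum_if_i)^2\le\|b\|^2\sum_i\gamma_i$, we obtain $\sum_i\gamma_ib_i\le(R/\eta)\sum_i\gamma_i$.

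The ratios $\gamma_i/\gamma_j$ do not depend on $N$. Hence $|J|\le\kappa'(1+\omega(J)/N)$. For large $N$, Lemma A.1 applies with $\xi(t)=\kappa'\sum_i\omega_i(t)/N$. ∎

### A.7 Proof of Proposition 5.3

Let $\rho<1$, and order the visits to each resource by precedence as in Step 4 above. A visit to $e$ is *deep* if its rate and the rates of the preceding visits total more than $c_e/2$. A route is *deep* if it has a deep visit, and *shallow* otherwise. The visits of shallow routes to $e$ have total rate at most $c_e/2$.

Put $\mu_i=N\lambda_i$ and $\gamma_i=\lceil(1+2\eta)\mu_i\rceil$. The *floor* of route $i$ is $\gamma_i$ if it is shallow, and $\lceil\gamma_i/2\rceil$ if it is deep. The floors of the visits to $e$ total at most $(1+2\eta)(\rho/2+1/4)Nc_e+O(1)$. For small $\eta>0$ and large $N$, this is at most $3Nc_e/4-1$, and also $\sum_in_{ie}\gamma_i\le Nc_e$.

*The mechanism.* In each slot, process the routes by index, each in two stages.

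1. Dispatch as many vehicles as possible, up to $\gamma_i$, while leaving room in each cell for the floors of the visits still to come.
2. Keep dispatching while vehicles remain and all the route's cells are less than a quarter full.

Stage 2 also leaves room for the floors, because they total at most $3Nc_e/4-1$. So capacities are respected, and every route can always use its floor.

A held route has a cell that is at least a quarter full. Price all such cells at a large $\delta$. Give departing vehicles budget $L\delta$ and the others budget $\delta/2$, and price the outside option as before. This is a $3/4$-equilibrium.

*Stability.* Let $\omega_i(t)=(A_i(t)-(1+\eta)\mu_i)_+$. Call a slot *thin* if some $A_i(t)<\mu_i/2$. Fix a busy interval $J$ with $n_0$ thin slots, and define $b_i$ and $\omega(J)$ as before. Let $d_i$ count the slots of $J$ in which $i$ is held and dispatches fewer than $\gamma_i$ vehicles.

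Over each maximal run of slots of $J$ in which $i$ is held, its releases exceed its departures. Therefore
$$\eta\mu_ib_i\le\omega(J)+\gamma_id_i.\tag{8}$$

Say that a route *bursts* in a slot if it dispatches more than $\gamma_i$ vehicles. Outside the first $2F$ slots of $J$, the following statements hold.

- A shallow route bursts at $t$ only if it was held at $t-1$ or $\omega_i(t)\ge\eta\mu_i$. It has $d_i=0$, so by (8) it bursts at most $2\omega(J)/(\eta\mu_i)$ times.
- A deep route bursts at $t$ only if $[t-F,t]$ contains a thin slot. Otherwise, its deep visit and all preceding visits each bring at least half their mean. That cell is then more than a quarter full after Stage 1.
- A slot $t$ counts toward $d_i$ only if some route bursts in $[t-F,t]$, because $\sum_in_{ie}\gamma_i\le Nc_e$.

Hence $d_i\le\kappa(1+\omega(J)/N+n_0)$. By (8), $|J|$ satisfies a bound of the same form. As $N\to\infty$, both $\mathbb E\,\omega_i(t)/N$ and the probability of a thin slot tend to 0. Lemma A.1 completes the proof. ∎
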